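# The Inverse of a Piecewise Linear Bijection Is a Nested Polynomial in the Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the Cayley–Hamilton theorem, the inverse of a matrix is a polynomial in that matrix. Gofer and Gilboa asked whether a neural network can likewise be inverted, at least approximately, by a polynomial in its forward applications. Linear combinations of iterates fail already in dimension one. We consider *nested polynomials*, in which the operator may also be applied to scalar linear combinations of earlier results. For matrices these are the ordinary polynomials.

We prove that the inverse of every continuous piecewise linear bijection of $\mathbb R^n$ with finitely many pieces is exactly a nested polynomial in that bijection, on the whole space. This covers every bijective ReLU network, and the coefficients can be chosen to depend on its weights only. As a consequence, every well-posed ReLU equilibrium layer is solved exactly by a finite iteration with fixed scalar steps. The length of the formula cannot be bounded by the dimension and the number of pieces alone.

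When bias vectors are allowed and inputs are bounded, we characterize the piecewise linear operators whose Drazin inverse has an exact formula of this kind. For $C^1$ diffeomorphisms we obtain approximate formulas that converge geometrically on bounded sets. For general bi-Lipschitz bijections, even approximation without biases can fail.

## 1 Introduction

Applying an operator is often much easier than inverting it. For matrices the two tasks are linked by the Cayley–Hamilton theorem: the inverse, and more generally the Drazin inverse [2], is a polynomial in the matrix. Gofer and Gilboa [1] sought such a link for nonlinear operators. They asked whether a generalized inverse of a network can be approximated by a polynomial that uses only forward applications of the network.

They obtained exact formulas for operators with a vanishing polynomial, $\sum_i a_iT^i=0$. This identity is also studied for polynomial maps [3] and for maps of an interval [4]. It is a strong restriction, and Section 2 shows that a single ReLU unit can put the inverse out of reach of all sums $\sum_i a_iT^i$.

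As observed in [1], composition of nonlinear operators is distributive on one side only. An expression such as $T(aI+bT)$ therefore cannot be expanded into iterates, although it needs nothing beyond forward applications and scalars. We call such expressions nested polynomials. They form the near-ring [18] generated by $T$ and the scalars, and they correspond to the fixed-step methods of optimization [11].

The familiar iterations for reverse filtering [5], invertible residual networks [6] and equilibrium networks [7] have this form. They rely on contractivity or monotonicity, and in general reach the solution only in the limit. Finite algorithms for piecewise linear equations also exist, such as path following [8] and, under suitable conditions, Newton-type methods [9]. These identify the active piece and solve a linear system that depends on it. It is also known that the inverse of a ReLU network is some other ReLU network [10]. To our knowledge, it was not known that a fixed finite sequence of forward applications suffices, even for strongly monotone piecewise linear operators.

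Our contributions are as follows.

1. The inverse of every piecewise linear bijection of $\mathbb R^n$ is a nested polynomial in it, exactly and globally. One formula serves all the bijections in a piecewise linear family (Theorem 1). This is the main result.
2. With bias vectors, and on bounded sets, the Drazin inverse of a piecewise linear operator has an exact formula iff all its quotient operators are Drazin invertible. Otherwise it cannot even be approximated pointwise (Theorem 2).
3. The inverse of a $C^1$ diffeomorphism can be approximated to accuracy $\varepsilon$ on a bounded set with $O(\log(1/\varepsilon))$ forward applications. The implied constant depends on the operator and the set (Theorem 3).
4. We deduce finite termination results for fixed-step methods, and give examples that delimit the theorems (Section 6).

The proof of Theorem 1 borrows two ideas from universal algebra: the use of ultrafilters in Jónsson's lemma [12], and the additivity of operations on abelian congruences [13]. We combine them with invariance of domain and an induction over polyhedra. No result from [12, 13] is needed.

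**Some definitions and notations.** Throughout, $V=\mathbb R^n$ and $t^+=\max\{t,0\}$. The norm $|\cdot|$ is the maximum norm unless stated otherwise. A set is *polyhedral* if it is a finite union of closed convex polyhedra. A map is *piecewise linear* (PL) if its graph is polyhedral. Equivalently, its domain is a finite union of closed convex polyhedra on each of which it is affine. PL maps are continuous. They are closed under linear combinations, composition, and inversion of bijections. We use two standard facts.

- **(F1)** Let $f:\mathbb R^n\to\mathbb R$ be PL, with affine formulas $f_1,\dots,f_m$ on its full-dimensional pieces. Then $f$ is a maximum of minima of subfamilies of the $f_i$, with one minimum for each region cut out by the hyperplanes $\{f_i=f_j\}$ [17]. In particular, PL maps between Euclidean spaces are exactly the ReLU networks [10].
- **(F2)** A bi-Lipschitz map of a finite-dimensional normed space into itself is onto. Its image is closed, and it is open by invariance of domain.

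## 2 Nested Polynomials

**Definition 1.** A *nested polynomial* $P$ of length $N$ is a list of real numbers $a_k$ and $h_{ki}$, where $1\le k\le N+1$ and $1\le i<k$. Given an operator $T$ on a real vector space and an input $y$, put
$$x_k=a_ky+\sum_{i<k}h_{ki}\,T(x_i),\qquad P[T](y)=x_{N+1}. \tag{1}$$

The coefficients do not depend on $y$. The computation uses no coordinates, inner products, comparisons or derivatives. Nested polynomials are closed under linear combinations and composition. If $T$ is linear, then $P[T]$ is an ordinary polynomial in $T$ of degree at most $N$.

### 2.1 A Motivating Example

Let $T(x)=2x+(x-1)^+$ on $\mathbb R$. Every iterate of $T$ is affine on $[1,\infty)$, while $T^{-1}$ has a corner at $2$. Hence $T^{-1}$ is not even a pointwise limit of sums $\sum_i a_iT^i$. On the other hand,
$$T^{-1}(y)=\tfrac56\,y-\tfrac13\,T(y/2)\qquad\text{for all }y\in\mathbb R .$$

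The general case is harder for two reasons. The Jacobians of different pieces need not commute, and the scheme (1) cannot test which piece contains the solution.

## 3 Exact Inversion of Piecewise Linear Bijections

**Theorem 1.** *Let $(\theta,x)\mapsto T_\theta(x)$ be a PL map from $\mathbb R^p\times V$ to $V$, where $p\ge0$. There is a nested polynomial $P$ such that*
$$P[T_\theta](y)=T_\theta^{-1}(y)$$
*for every $\theta$ for which $T_\theta$ is bijective and every $y\in V$.*

The case $p=0$ is that of a single PL bijection. A ReLU network with fixed weight matrices is jointly PL in its input and its biases. One formula therefore inverts it for all biases that make it bijective.

We first show that finitely many formulas suffice, each valid on part of the inputs. We then glue them into one. The gluing depends on an injectivity statement, Lemma 2, which is the core of the proof.

### 3.1 Reduction to a Compact Parameter Set

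The linear parts of the pieces of $T_\theta$ belong to a finite set of matrices that does not depend on $\theta$. If $T_\theta$ is bijective, those on full-dimensional pieces are invertible, and their inverses are the linear parts of $T_\theta^{-1}$. Hence all the bijective $T_\theta$ are $L$-bi-Lipschitz for a single $L\ge1$.

Write each coordinate of $T_\theta(x)$ as in (F1), and replace each constant term $c$ by $c\tau$. This gives a PL map $\widehat T(\theta,x,\tau)$, equal to $\tau T_{\theta/\tau}(x/\tau)$ for $\tau>0$. For $\omega=(\theta,y,\tau)$ write $T_\omega=\widehat T(\theta,\cdot,\tau)$. Let $\Omega$ be the set of all $\omega$ with $\tau\ge0$, $|\theta|+|y|+\tau=1$, and
$$L^{-1}|v-v'|\le|T_\omega(v)-T_\omega(v')|\le L|v-v'|\qquad\text{for all }v,v'\in V. \tag{2}$$
This set is compact. By Fourier–Motzkin elimination it is a Boolean combination of half-spaces, so it is polyhedral.

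Let $\mathrm{PL}(\Omega)$ be the vector space of PL maps $\Omega\to V$, and define
$$(Tf)(\omega)=T_\omega(f(\omega)).$$
This operator is a bijection of $\mathrm{PL}(\Omega)$. Indeed, each $T_\omega$ is bijective by (F2), and the set $\{(\omega,v):T_\omega(v)=f(\omega)\}$ is polyhedral.

**Definition 2.** An *algebra* is a linear subspace $F\subseteq\mathrm{PL}(\Omega)$ with $TF\subseteq F$. An *ideal* of $F$ is a linear subspace $J\subseteq F$ such that $T(f+j)-Tf\in J$ for all $f\in F$ and $j\in J$.

Sums, intersections, and unions of chains of ideals are ideals. For any $Z\subseteq\Omega$, the set
$$K(Z)=\{f\in F:f|_Z=0\}$$
is an ideal. We write $\langle r\rangle$ for the smallest ideal containing $r$. Taking $Z$ to be the zero set of $r$ shows that every element of $\langle r\rangle$ vanishes wherever $r$ does.

The next two lemmas hold for any compact polyhedral set $\Omega$ on which (2) is satisfied.

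### 3.2 Piecewise Solutions

**Lemma 1.** *Let $W$ be a linear subspace of $\mathrm{PL}(\Omega)$, and let $z,s\in\mathrm{PL}(\Omega)$ satisfy*
$$T(z+W)\subseteq Tz+W,\qquad T(z+s)-Tz\in W .$$
*Then there are $w_1,\dots,w_k\in W$ such that the sets $\{s=w_i\}$ cover $\Omega$.*

*Proof.* Otherwise the sets $\{s\ne w\}$, $w\in W$, have the finite intersection property, so they belong to an ultrafilter $\mathcal U$ on $\Omega$. Identify two PL maps if they agree on a member of $\mathcal U$, and let $H$ be the resulting vector space. Every PL map agrees with an affine map on some member of $\mathcal U$, so $H$ is finite-dimensional. The operator $T$ acts on $H$.

We claim that for every $v\in H$ and every subspace $E\subseteq H$,
$$T(v+E)\subseteq Tv+E\quad\Longrightarrow\quad T(v+E)=Tv+E. \tag{3}$$
We use induction on $\dim E$, the case $E=0$ being trivial. Choose representatives $e_1,\dots,e_r$ of a basis of $E$. The function $\rho(\omega)=\max_i|e_i(\omega)|$ is positive on a member of $\mathcal U$, and
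$$\|e\|=\lim_{\mathcal U}\frac{|e(\omega)|}{\rho(\omega)}$$
is a finite seminorm on $E$. Since $\max_i\|e_i\|=1$, its kernel $E_0$ is a proper subspace.

By (2), the map $\Phi(e)=T(v+e)-Tv$ of $E$ into itself satisfies
$$L^{-1}\|e-e'\|\le\|\Phi(e)-\Phi(e')\|\le L\|e-e'\|.$$
It therefore induces a bi-Lipschitz self-map of $E/E_0$, which is onto by (F2). Given $e'\in E$, choose $e\in E$ with $e'-\Phi(e)\in E_0$. The upper bound gives $T(v+e+E_0)\subseteq T(v+e)+E_0$, and equality holds by induction. Thus $e'\in\Phi(e+E_0)$, which proves (3).

Apply (3) to the images of $z$ and $W$ in $H$. We obtain $w\in W$ with $T(z+w)=T(z+s)$ on a member of $\mathcal U$. On that member $w=s$, which contradicts the choice of $\mathcal U$. ∎

### 3.3 Injectivity Modulo an Ideal

**Lemma 2.** *If $F$ is an algebra and $z,s\in F$, then $s\in\langle T(z+s)-Tz\rangle$.*

*Proof.* We use induction on $d=\dim\Omega$, starting from the empty set. Suppose that the conclusion fails. By Zorn's lemma there is an ideal $J$ that contains $T(z+s)-Tz$ and is maximal subject to $s\notin J$. Put
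$$M=J+\langle s\rangle,\qquad C=s+J .$$
By maximality, $M\subseteq J+K$ for every ideal $K\not\subseteq J$. We will reach a contradiction by showing that $0\in C$.

**Step 1: increments along $M$ are additive modulo $J$.** Lemma 1, with $W=J$, gives $w_1,\dots,w_k\in J$ such that the sets $Z_i=\{s=w_i\}$ cover $\Omega$. The ideal $K(Z_i)$ contains $s-w_i$, so it is not contained in $J$. The intersection of these $k$ ideals is zero.

Take the least $j$ with $K(Z_1)\cap\dots\cap K(Z_j)\subseteq J$. Then $j\ge2$, and the ideals $K=\bigcap_{i<j}K(Z_i)$ and $K'=K(Z_j)$ satisfy
$$M\subseteq J+K,\qquad M\subseteq J+K',\qquad K\cap K'\subseteq J .$$
It follows that, for $b\in F$ and $u,u'\in M$,
$$T(b+u+u')-T(b+u)-T(b+u')+Tb\in J. \tag{4}$$
To see this, note that the class of this expression modulo $J$ depends only on the classes of $u$ and $u'$. We may therefore assume that $u\in K$ and $u'\in K'$. Pairing the four terms in the two possible ways then places the expression in $K\cap K'$.

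Let $\delta_b(u)$ be the class of $T(b+u)-Tb$ in $F/J$. By (4), $\delta_b$ is additive on $M$, and $\delta_b=\delta_z$ on $M$ whenever $b\in z+M$. For such a $b$ and a positive integer $\nu$, define
$$D_{b,\nu}(t)=\nu\,\big(T(b+t/\nu)-Tb\big).$$
If $t\in C$, then $\nu\delta_b(t/\nu)=\delta_b(t)=\delta_z(s)=0$. Using also the ideal property and (2), we obtain
$$D_{b,\nu}(C)\subseteq J,\qquad D_{b,\nu}(J)\subseteq J,\qquad |D_{b,\nu}(t)(\omega)|\le L|t(\omega)| . \tag{5}$$

**Step 2: removing sets of lower dimension.** Call $Z\subseteq\Omega$ *removable* if for every $t\in C$ there is $t'\in C$ that vanishes on $Z$ and at every zero of $t$. Subsets and finite unions of removable sets are removable. It suffices to prove that $\Omega$ is removable.

Every polyhedral $Z\subseteq\Omega$ with $\dim Z<d$ is removable. Indeed, let $t\in C$ and put $r=T(z+t)-Tz\in J$. The restrictions to $Z$ of the elements of $F$ form an algebra on $Z$, and the restrictions of the elements of $\langle r\rangle$ form an ideal of it. By the induction hypothesis, $t=j$ on $Z$ for some $j\in\langle r\rangle\subseteq J$. Every zero of $t$ is a zero of $r$, hence of $j$. So $t'=t-j$ has the required properties.

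**Step 3: cells.** Choose finitely many affine functions $\ell_i(\omega,v)$ whose inequalities describe the pieces of $(\omega,v)\mapsto T_\omega(v)$. A *cell* is a nonempty set obtained by prescribing the sign ($-$, $0$ or $+$) of every $\ell_i$. We consider only cells that meet $\Omega\times V$.

On each cell $\sigma$, the map has an affine formula whose linear part in $v$ is an invertible matrix $A_\sigma$. To see this, take $(\omega,v)\in\sigma$ with $\omega\in\Omega$. This point lies in the closure of a cell $\sigma'$ whose slice over $\omega$ has interior in $V$. The formula on $\sigma'$ has an invertible linear part in $v$ by (2). It remains valid on the closure of $\sigma'$, which contains $\sigma$.

By the Cayley–Hamilton theorem for these finitely many matrices, there is a polynomial $\chi(x)=\sum_{k=0}^{e}c_kx^k$ with
$$c_0=1,\qquad \chi(A_\sigma)=0\quad\text{for all }\sigma .$$

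**Step 4: removing the preimage of a cell.** We claim that
$$\Omega(b,\sigma)=\{\omega\in\Omega:(\omega,b(\omega))\in\sigma\}$$
is removable for every $b\in z+M$ and every cell $\sigma$. We use a second induction, on the number of functions $\ell_i$ that vanish on $\sigma$, treating all $b$ at once.

The set $\Omega(b,\sigma)$ is a finite union of relatively open convex polytopes on which $b$ is affine. It suffices to remove one of them, $Q$. Let $t\in C$. By Step 2 we may assume, without losing any zeros, that $t$ vanishes on the relative boundary of $Q$.

There is a constant $c$ such that, for each $\ell_i$ that is nonzero on $\sigma$,
$$|t(\omega)|\le c\,|\ell_i(\omega,b(\omega))|\qquad(\omega\in\overline Q). \tag{6}$$
Indeed, $|\ell_i(\omega,b(\omega))|$ is affine on $\overline Q$ and positive on $Q$. Triangulate $\overline Q$ so that $t$ is affine on each simplex. At each vertex, either this affine function is positive or $t$ vanishes. So (6) holds at all vertices for large $c$, and by convexity it holds everywhere.

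Put
$$t_0=t,\qquad t_{k+1}=D_{b,\nu}(t_k),\qquad b_k=b+t_k/\nu,\qquad t'=\sum_{k=0}^e c_kt_k .$$
By (5), $t_k\in J$ for $k\ge1$. Hence $b_k\in z+M$ and $t'\in C$. Also $|t_k|\le L^k|t|$ pointwise, so $t'$ vanishes at every zero of $t$.

The last bound does not depend on $\nu$. By (6) we can therefore choose $\nu$ so large that every $\ell_i$ that is nonzero on $\sigma$ keeps its sign at $(\omega,b_k(\omega))$, for all $\omega\in Q$ and $k<e$. Each $\omega\in Q$ then falls into one of two cases.

- All the points $(\omega,b_k(\omega))$, $k<e$, lie in $\sigma$. Then $t_{k+1}(\omega)=A_\sigma t_k(\omega)$ for $k<e$, so $t'(\omega)=\chi(A_\sigma)t(\omega)=0$.
- The point $\omega$ belongs to $\Omega(b_k,\sigma')$ for some $k<e$ and some cell $\sigma'$ on which fewer of the $\ell_i$ vanish.

The second case cannot occur if no $\ell_i$ vanishes on $\sigma$. In general it involves finitely many sets, and their union is removable by the second induction. Applying this to $t'$ gives an element of $C$ that vanishes on all of $Q$ and at every zero of $t$. This proves the claim.

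Finally, $\Omega=\bigcup_\sigma\Omega(z,\sigma)$ is removable. Hence $0\in s+J$, a contradiction. ∎

### 3.4 Gluing

*Proof of Theorem 1.* Define $f\in\mathrm{PL}(\Omega)$ by $f(\theta,y,\tau)=y$. Let $F$ be the algebra of all maps $P[T](f)$, where $P$ is a nested polynomial. Apply Lemma 1 with $W=F$, $z=0$ and $s=T^{-1}f$. It gives a finite cover of $\Omega$ by sets on each of which some $g\in F$ satisfies $Tg=f$.

Suppose that $Tg=f$ on $Z$ and $Tg'=f$ on $Z'$, with $g,g'\in F$. Then
$$Tg-Tg'=(Tg-f)+(f-Tg')\in K(Z)+K(Z').$$
By Lemma 2, $g-g'=u+u'$ with $u\in K(Z)$ and $u'\in K(Z')$. The element $g-u=g'+u'$ of $F$ agrees with $g$ on $Z$ and with $g'$ on $Z'$. It therefore solves the equation on $Z\cup Z'$. After finitely many such steps we have a nested polynomial $P$ with $T(P[T](f))=f$ on $\Omega$.

Now let $T_\theta$ be bijective and let $y\in V$. Put $\tau=(1+|\theta|+|y|)^{-1}$ and $\omega=(\tau\theta,\tau y,\tau)$. Then $T_\omega(v)=\tau T_\theta(v/\tau)$, so $\omega\in\Omega$, and (1) gives $P[T_\omega](\tau y)=\tau P[T_\theta](y)$. The identity at $\omega$ thus reads $T_\theta(P[T_\theta](y))=y$. ∎

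**Remark 1.** An injective PL operator on $V$ has an open and closed image, so it is bijective. Hence a PL operator is bijective iff it satisfies an identity $I-P[T]\circ T=0$. This is the counterpart of a vanishing polynomial with a nonzero constant term.

**Remark 2.** If the family has rational coefficients, $P$ can be computed. For each $N$, the existence of a suitable $P$ of length $N$ is a first-order sentence over the reals. Tarski's algorithm decides it and provides algebraic coefficients when it is true. Theorem 1 shows that the search over $N$ terminates.

## 4 Generalized Inverses of Piecewise Linear Operators

We now drop bijectivity. In this section a fixed vector may be added to each $x_k$ in (1), which gives a *nested polynomial with biases*. Fix a PL operator $T:V\to V$. Call $G:V\to V$ *representable* if on each bounded set it equals some nested polynomial with biases in $T$. Representable maps form a vector space that contains the constants and is closed under composition.

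Let $A_1,\dots,A_m$ be the Jacobians of $T$ on its $m$ full-dimensional pieces, and let $\mathcal A$ be the unital matrix algebra they generate. A subspace $U$ is *invariant* if $\mathcal AU\subseteq U$. Following a segment through the pieces shows that
$$T(x+u)-T(x)\ \text{ is a convex combination of }\ A_1u,\dots,A_mu. \tag{7}$$
Thus $T$ induces a *quotient operator* $T_U$ on $V/U$ for every invariant $U$.

Call $G$ *compatible* if $G(x+U)\subseteq G(x)+U$ for every $x$ and every invariant $U$. Nested polynomials with biases are compatible, and so are their pointwise limits.

The Drazin inverse $G=T^D$ is defined by $GT=TG$, $GTG=G$, and $T^{k+1}G=T^k$ for large $k$. A pseudo-inverse in the sense of [1] is a map $G$ with $GTG=G$ such that each $G(y)$ has least norm among the minimizers of $\|T(x)-y\|$. For pseudo-inverses we use the Euclidean norm.

**Theorem 2.** *Let $T:V\to V$ be PL.*

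1. *The following are equivalent.*
   - *(a) $T_U$ has a Drazin inverse for every invariant $U$, including $U=0$.*
   - *(b) $T^D$ exists and is representable.*
   - *(c) $T^D$ exists and is a pointwise limit of nested polynomials with biases.*
2. *Suppose that $T$ is not affine and that its only invariant subspaces are $0$ and $V$. Then every PL operator on $V$ is representable. This includes every continuous pseudo-inverse of $T$.*
3. *If $T$ is bijective, then $T^{-1}$ is representable with length $O(n^4m^{2n+1})$, whatever the bounded set.*

For matrices, condition (a) always holds, in agreement with Drazin's theorem [2].

Fix a maximal chain $V=U_0\supsetneq U_1\supsetneq\dots\supsetneq U_l=0$ of invariant subspaces. Each factor $U_{i-1}/U_i$ is a simple $\mathcal A$-module. Call the factor *linear* if all the $A_j$ induce the same map on it, and *nonlinear* otherwise. The next proof begins with a rescaling that is standard in universal approximation [14, 15].

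**Lemma 3.** *Every element of $\mathcal A$ is representable. For each nonlinear factor there is $e\in\mathcal A$, acting as the identity on that factor, such that $eG$ is representable for every compatible PL map $G$.*

*Proof.* Let $x_0$ be interior to the $j$th piece. On a bounded set, $A_jx=\varepsilon^{-1}(T(x_0+\varepsilon x)-T(x_0))$ for small $\varepsilon>0$. This proves the first statement.

Let $S=U_{i-1}/U_i$ be nonlinear. Refine the pieces to the regions of a hyperplane arrangement. Some two regions with a common facet have Jacobians $A$ and $A+B$ that differ on $S$. By continuity, $Bx=w(x)u$ for a vector $u$ and a linear form $w$ normal to the facet. Choose the sign of $w$ to be positive on the side of $A+B$. Rescaling at a relative interior point of the facet represents $x\mapsto Ax+w(x)^+u$. Hence the map
$$x\mapsto w(x)^+u \tag{8}$$
is representable.

The matrix $B$ preserves $U_{i-1}$ and $U_i$ and is nonzero on $S$. Therefore $u\in U_{i-1}\setminus U_i$, and $w$ induces a nonzero form on $S$. By simplicity there is $a\in\mathcal A$ with $w(au)=1$.

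Let $\mathcal L$ be the vector space of scalar functions $\varphi$ for which $\varphi u$ is representable. It contains the constants and the forms $w\circ b$, $b\in\mathcal A$. It is closed under $\varphi\mapsto\varphi^+$, as we see by applying $a$ and then (8).

The forms $w\circ b$ are exactly those that vanish on the invariant subspace $U=\{x:w(\mathcal Ax)=0\}$. By (F1), $\mathcal L$ therefore contains every PL function that is constant on the cosets of $U$. If $G$ is compatible and PL, then $w(bG(\cdot))$ is such a function. Thus $b'BbG$ is representable for all $b,b'\in\mathcal A$.

The image of $\mathcal A$ in $\operatorname{End}(S)$ has a faithful simple module, so it is a simple algebra by Wedderburn's theorem. The two-sided ideal generated by $B$ therefore contains an element $e$ that acts as the identity on $S$. ∎

*Proof of Theorem 2.*

**1.** If $T^D$ exists, then for large $k$ the point $T^D(y)$ is the unique $x\in T^k(V)$ with $T^{k+1}(x)=T^k(y)$; see [1]. In particular, the graph of $T^D$ is polyhedral, so $T^D$ is PL.

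The same description applies to $T_U$. If $T_U$ also has a Drazin inverse, then $T^D$ induces it. So (a) implies that $T^D$ is compatible. Conversely, a compatible $T^D$ induces a Drazin inverse on each quotient. This proves (c)$\Rightarrow$(a), and (b)$\Rightarrow$(c) is clear.

Assume (a), and write $G=T^D$. We prove by induction on $i$ that for every $j\ge1$ there is a representable $g_j$ with $g_j\equiv G^j\pmod{U_i}$. The case $i=0$ is trivial, and the case $i=l$ gives (b). Suppose that the $g_j$ are given modulo $U_{i-1}$.

If $U_{i-1}/U_i$ is nonlinear, take $e$ from Lemma 3. The map
$$g_j+e(G^j-g_j) \tag{9}$$
is representable and is congruent to $G^j$ modulo $U_i$.

If the factor is linear, put $A=A_1$. By (7),
$$T^r(x+u)\equiv T^r(x)+A^ru\pmod{U_i}\qquad(u\in U_{i-1},\ r\ge0).$$
Choose $k\ge n$ with $T^{k+1}G=T^k$. Put $h=T^kg_{j+k}$ and $u=g_{j+k}-G^{j+k}$. Since $T^kG^{j+k}=G^j$ and $T^{j+k}G^j=T^k$, we have, modulo $U_i$,
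$$h\equiv G^j+A^ku,\qquad T^{j+k}h-T^k\equiv A^{j+2k}u .$$
The matrix $A^D$ is a polynomial in $A$, and $(A^D)^{j+k}A^{j+2k}=A^k$. Hence
$$h-(A^D)^{j+k}\big(T^{j+k}h-T^k\big)$$
is representable and is congruent to $G^j$ modulo $U_i$.

**2.** The only factor is $V$, it is nonlinear, and every map is compatible. So Lemma 3 applies with $e=I$.

It remains to check that a continuous pseudo-inverse $G$ is PL. Partition $V$ into finitely many relatively open polyhedra on which $T$ is affine. Suppose that $G(y)$ lies in one of them, $\sigma$. By convexity, $G(y)$ is also the least-norm least-squares solution for the affine extension of $T|_\sigma$ to the affine hull of $\sigma$. That solution is an affine function of $y$. Thus $G$ is a continuous selection from finitely many affine maps, and hence is PL.

**3.** By (F2), $T(x+U)=T(x)+U$ for every invariant $U$, so $G=T^{-1}$ is compatible. Run the induction of part 1 for $j=1$ alone. Use (9) on nonlinear factors, and use $g\mapsto g-A_1^{-1}(Tg-I)$ on linear ones.

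The algebra $\mathcal A$ has a basis of at most $n^2$ words, starting with $I$, in which each later word is some $A_j$ times an earlier one. Applying an element of $\mathcal A$ therefore costs at most $n^2$ evaluations of $T$. Taking a positive part in $\mathcal L$ costs $O(n^2)$ evaluations.

The element $e$ is a sum of at most $n$ terms $b'Bb$, because $\dim\mathcal Au\le n$. Each function $w(bG(\cdot))$ has at most $m$ affine formulas. Their arrangement has at most $m^{2n}$ regions, so (F1) requires at most $m^{2n+1}$ positive parts. Since there are at most $n$ factors, the bound follows. ∎

## 5 Smooth Operators

For smooth bijections we give explicit approximate formulas, again without biases. The construction combines continuation with Ulm's update of an approximate inverse Jacobian [16]. The Cayley–Hamilton theorem supplies the initial approximate inverse.

**Theorem 3.** *Let $\chi$ be a monic real polynomial of degree $n$ with $\chi(0)\ne0$. There are nested polynomials $P_{N,j}$, depending only on $\chi$, $N$ and $j$, of length at most $2^Nn(N+j)$, with the following property. Let $T$ be a $C^1$ diffeomorphism of $V$ such that $DT(0)$ has characteristic polynomial $\chi$, and let $Y\subset V$ be bounded. Then, for all sufficiently large $N$ and all $j\ge0$,*
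$$\sup_{y\in Y}|P_{N,j}[T](y)-T^{-1}(y)|\le4^{-j}.$$

*Proof.* Let $q(x)=(1-\chi(x)/\chi(0))/x$, so that $q(DT(0))=DT(0)^{-1}$. Write
$$\Delta_x(v)=T(x+v)-T(x),\qquad y_k=T(0)+\min\{k/N,1\}\,(y-T(0)).$$
Start from $x_0=0$ and $G_0=q(\Delta_0)$, where powers denote iterates. Define
$$x_{k+1}=x_k+G_k\big(y_{k+1}-T(x_k)\big),$$
$$G_{k+1}(v)=G_k(v)+G_k\big(v-\Delta_{x_{k+1}}(G_k(v))\big)\qquad(k<N),$$
and $G_k=G_N$ for $k>N$. Set $P_{N,j}[T](y)=x_{N+j}$. Once the values $T(x_i)$ are stored, applying $G_k$ costs at most $2^{\min\{k,N\}}n-1$ evaluations. This gives the bound on the length.

Let $R>0$ bound $|y-T(0)|$ on $Y$. Let $K$ be the preimage under $T$ of the closed ball of radius $R+1$ about $T(0)$, and let $\beta\ge1$ bound $\|DT^{-1}\|$ on that ball. Call $G$ *$\eta$-accurate at $x$* if
$$|DT(x)G(v)-v|\le\eta|v|\qquad\text{for }|v|\le\rho .$$
For $x\in K$ and $\eta\le1$, this implies $|G(v)|\le2\beta|v|$. Fix $0<\rho\le1/\beta$ so small that $G_0$ is $\frac18$-accurate at $0$ and
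$$\|DT(x')-DT(x)\|\le\frac1{64\beta}\qquad(x\in K,\ |x'-x|\le4\beta\rho). \tag{10}$$

Let $N\ge2R/\rho$. We show by induction, for $k\le N$, that $|y_k-T(x_k)|\le\rho/2$ and that $G_k$ is $\frac18$-accurate at $x_k$. The first property implies $x_k\in K$.

Assume both properties for some $k<N$. The vector $y_{k+1}-T(x_k)$ has norm at most $\rho$. By (10), the next residual has norm at most $(\frac18+\frac1{32})\rho$, and $G_k$ is $\frac5{32}$-accurate at $x_{k+1}$.

Write $A=DT(x_{k+1})$ and $\Delta=\Delta_{x_{k+1}}$. For $|v|\le\rho$, the vector $v'=v-\Delta(G_k(v))$ has norm at most $\frac6{32}|v|$. Moreover,
$$AG_{k+1}(v)-v=\big[AG_k(v)-\Delta(G_k(v))\big]+\big[AG_k(v')-v'\big].$$
The right side has norm at most $(\frac1{32}+\frac5{32}\cdot\frac6{32})|v|\le\frac18|v|$. This completes the induction.

After step $N$, apply (10) at $x_N$. Each further step multiplies the norm of the residual by at most $\frac5{32}<\frac14$. The total movement is at most $\frac43\beta\rho$, so (10) remains applicable throughout. Finally, $T^{-1}$ is $\beta$-Lipschitz on the ball, so $|x_{N+j}-T^{-1}(y)|\le\beta\rho\,4^{-j}\le4^{-j}$. ∎

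## 6 Test Cases

### 6.1 Finite Termination with Fixed Steps

**Corollary 1.** *Let $R:V\times\mathbb R^p\to V$ be PL. There are an integer $N$ and scalars $h_{ki}$ with the following property. Whenever $R(\cdot,\theta)$ is bijective, the iteration*
$$x_k=x_0+\sum_{i=0}^{k-1}h_{ki}R(x_i,\theta),\qquad k=1,\dots,N,$$
*ends at its zero, from every starting point $x_0$.*

*Proof.* Apply Theorem 1 to the family $T_{(x_0,\theta)}(v)=R(x_0+v,\theta)$, with input $y=0$. ∎

**Equilibrium layers.** Suppose that the layer $x=\mathrm{ReLU}(Wx+\theta)$ is well posed, meaning that it has exactly one solution for every $\theta$. Let $R(x,\theta)=x-\mathrm{ReLU}(Wx+\theta)$. The equation $R(x,\theta)=y$ is the equilibrium equation for $x-y$ with input $Wy+\theta$, so $R(\cdot,\theta)$ is bijective. Finitely many copies of the layer, joined by scalar skip connections, therefore compute the exact equilibrium for all inputs. This includes the monotone ReLU networks of [7].

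**Piecewise quadratic minimization.** Let $f$ be strongly convex with a PL gradient, as in ridge-regularized Huber regression. Take $R(x,\theta)=\nabla f(x)-\theta$. A single fixed-step first-order method then minimizes $f(x)-\langle\theta,x\rangle$ exactly, for every $\theta$ and every starting point. For quadratic $f$, this is the classical termination of gradient descent when the steps are the reciprocals of the eigenvalues.

### 6.2 An Injective Neural Layer

Let $S(x)=\mathrm{ReLU}(Ax+b)$ be injective, where $A$ may be rectangular. The operator $T=A^\top S$ satisfies
$$\langle T(x)-T(x'),x-x'\rangle\ge\|S(x)-S(x')\|_2^2 .$$
It is therefore injective, and bijective by Remark 1. With $P$ from Theorem 1, the map $P[T]\circ A^\top$ is an exact left inverse of the layer. In particular, it is a $\{1,2\}$-inverse in the sense of [1].

### 6.3 Limits of the Results

**Claim 1.** *The length in Theorem 1 cannot be bounded in terms of the dimension and the number of pieces, even for a single bijection of $\mathbb R^3$.*

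*Proof.* For $0<\delta<1$, let
$$T(a,\tau,v)=(a,\tau,v+\varphi),\qquad \varphi=\min\{(v-a)^+/\delta,\ |\tau|\}.$$
This is a PL bijection whose number of pieces does not depend on $\delta$. For $-1<a<0$, the last coordinate of $T^{-1}(a,1,0)$ is $a/(1+\delta)$.

Run a nested polynomial of length $N$ on this input, with $\varphi$ replaced by $|\tau|\,\mathbf 1_{\{v>a\}}$. The $k$th point is $(c_ka,c_k,v_k(a))$, where $c_k$ is constant and $v_k$ takes at most $2^{k-1}$ values.

This run agrees with the true one unless $0<v_k(a)-c_ka<\delta|c_k|$ for some $k\le N$. The set of such $a$ has measure at most $2^N\delta$. Outside it, the last output coordinate takes only finitely many values. Exact inversion therefore requires $N\ge\log_2(1/\delta)$. ∎

**Claim 2.** *There is a bi-Lipschitz bijection $T$ of $\mathbb R^4$ such that, for every nested polynomial $P$,*
$$\sup_{\|y\|_2=1}\|P[T](y)-T^{-1}(y)\|_2\ge1 .$$

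*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$. Let $T(0)=0$ and $T(x)=e^{i\psi(x)}x$, where $\psi(x)=2\pi|x_1|^2/\|x\|_2^2$. Then $T^{-1}(x)=e^{-i\psi(x)}x$. Both maps are positively homogeneous and smooth away from $0$, so both are Lipschitz.

On each complex line through the origin, $T$ is multiplication by some $\lambda$ with $|\lambda|=1$, and every such $\lambda$ occurs. On that line $P[T]$ is multiplication by $p(\lambda)$, for an ordinary polynomial $p$ determined by $P$. By the maximum principle, $\max_{|\lambda|=1}|\lambda p(\lambda)-1|\ge1$. ∎

**Claim 3.** *There is a Drazin-invertible PL operator on $\mathbb R^2$ that violates the conditions of part 1 of Theorem 2.*

*Proof.* Let $\gamma(s)=((-s)^+,s)$ on $[-2,1]$, and define $\pi:\mathbb R^2\to[-2,1]$ by
$$\pi(x)=-\min\{x_1^+,2\}+\min\{x_2^+,(1-x_1^+)^+\}.$$
Then $\pi\gamma=I$. Let $\phi$ be an increasing PL bijection of $[-2,1]$ with $\phi(-1)=0$ and $\phi(0)=\frac12$. The operator $T=\gamma\phi\pi$ has Drazin inverse $\gamma\phi^{-1}\pi$.

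The first coordinate of $T$ vanishes for $x_1\le1$, and depends only on $x_1$ for $x_1\ge1$. Hence $\{x_1=0\}$ is invariant. However, $T^D(0,0)=(1,-1)$ and $T^D(0,\frac12)=(0,0)$, so $T^D$ is not compatible. ∎

## 7 Discussion and Conclusion

The inversion formula of Cayley and Hamilton extends from matrices to all piecewise linear bijections, provided that polynomials may be nested. The formula is exact and global, and it requires no contractivity, monotonicity or vanishing polynomial. With this notion of polynomial, the question of [1] has a positive answer for bijective ReLU networks and, approximately, for $C^1$ diffeomorphisms. For Drazin inverses of PL operators, with biases and bounded inputs, the only obstruction is a quotient operator that has no Drazin inverse.

The exact formulas are existence results in exact arithmetic. Their coefficients depend on the operator, as they do for matrices, and we make no claim of numerical stability or efficiency. The proof of Theorem 1 gives no explicit bound on the length, and Claim 1 shows that any bound must involve more than the dimension and the number of pieces. It remains open whether adding the bi-Lipschitz constant suffices. It is also open which Drazin inverses have global formulas without biases.
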